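# INSENSITIVE CONTROL OF QUEUEING NETWORKS WITH ALTERNATE ROUTING: THE ROLE OF WORKLOAD DIMENSION

Claude

*Autonomous unpublished manuscript*

Harrison computed the workload dimension $d$ of a critically loaded network from its first-order data. This paper asks how much of the resource pooling measured by $d$ is available to an insensitive policy, one whose steady state also depends only on first-order data. Arrivals are Poisson, no job is blocked or moved during service, each activity is shared equally by its jobs, and routing probabilities and service rates depend on the current job counts. Suppose that there are $r$ servers, all critical, that each activity uses one server, and that every job class carries nominal flow. Among policies insensitive at every load $\rho<1$, the least possible value of $\limsup_{\rho\uparrow1}(1-\rho)\mathbb E(\text{number of jobs})$ is shown to be exactly $(r+d)/2$. Static routing gives $r$, and insensitive policies tuned to the load can give $d$. If activities use several servers at once and the nominal plan is unique, these two results hold with $r$ replaced by the rank of the capacity consumption matrix of the basic activities.

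## Contents

1. Introduction
2. The static planning problem and insensitive policies
3. The heavy traffic constants
4. Construction of the policies
5. A lower bound from the time to emptiness
6. Tuned policies and additional properties
7. Parallel servers and the example of Laws

**1. Introduction.** Harrison [9] describes an open processing network by an input–output matrix $R$, a capacity consumption matrix $A$ and an arrival rate vector $\lambda$. He shows that the dimension $d$ of its workload can be read from the optimal solutions of a dual linear program. When routing is discretionary, $d$ is often smaller than the number $r$ of servers. Following Laws [14] and Kelly and Laws [13], one says that the servers have merged into $d$ pools.

The number $d$ depends only on means. The performance of a dynamic routing rule generally depends on the service time distributions as well. This suggests a question: *how much of the reduction from $r$ to $d$ can be realized by a policy whose steady-state distribution depends only on the first-order data?* Such policies are called insensitive.

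Let the arrival rates be $\rho\lambda$, where $\rho=1$ is critical, and let $|Q|$ be the stationary number of jobs. Suppose for the moment that each activity uses one server. Static routing according to the nominal plan, with processor sharing, is insensitive [1]. It gives $\mathbb E|Q|=r\rho/(1-\rho)$, the content of $r$ single-server queues. For the networks and policies specified in Section 2, we prove that

$$\min\ \limsup_{\rho\uparrow1}\,(1-\rho)\,\mathbb E|Q|=\frac{r+d}{2},\tag{1.1}$$

where the minimum is over policies that are insensitive at every $\rho<1$. Thus each dimension removed by pooling saves half a queue.

A second question is *whether the other half can be recovered when the load is known in advance*. It can: there are insensitive policies, one for each $\rho$, with $(1-\rho)\mathbb E|Q|\to d$. In both constructions we find the limit law of the whole scaled state. The dual optimal face may be any polytope, so Harrison's canonical basis need not be unique.

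The link between insensitivity and partial balance is classical. We use the form established by Bonald and Proutière [4] and Zachary [17]. Insensitive dynamic routing was studied by Bonald, Jonckheere and Proutière [3], and much of the later theory requires finite buffers [8, 11]. The closest earlier result is that of Jonckheere [10]: without blocking, the best insensitive routing rule is static (see also the account in [11]). There is no conflict with (1.1), because our policies adjust service rates together with routing. That idea is due to Leino and Virtamo [15], who studied it by linear programming. We know of no earlier determination of its heavy traffic value, even for two parallel queues.

A different literature allows one job to draw on several alternative servers or paths at the same time. There pooling is compatible with insensitivity [2], and heavy traffic laws built from one exponential variable per pool are known in special settings [7, 12]. In our model each operation of a job is committed to a single activity.

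Three limitations should be stated. Activities with several inputs, which [9] allows, are excluded. The lower bounds concern exact insensitivity of policies based on job counts, and say nothing about policies that are only asymptotically insensitive. Finally, for tuned policies with $d>1$, we show that $d$ is the least possible shape of a gamma limit, but we do not determine the least possible mean.

**2. The static planning problem and insensitive policies.** There are $r$ servers, $m$ job classes and $n$ activities. Activity $j$ serves jobs of one class $i(j)$, with units chosen so that the mean service requirement is one. A job that completes activity $j$ joins class $i$ with probability $P_{ji}$, and leaves with the remaining probability. Thus $R_{ij}=1\{i=i(j)\}-P_{ji}$. The $r\times n$ matrix $A$ is nonnegative and its columns $A^j$ are nonzero.

A *plan* is a vector $x\ge0$ with $Rx=\lambda$. The network is open in the sense that $x\ge0$ and $Rx=0$ imply $x=0$, so the plans form a compact set. We write $e$ for the vector of ones, $e_j$ for a unit vector, $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm.

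The static planning problem is to minimize $\max_k(Ax)_k$ over plans. Its dual, in row vectors $\mu$ and $\pi$, is

$$\text{maximize }\mu\lambda\quad\text{subject to}\quad \mu R\le\pi A,\qquad \pi e=1,\qquad \pi\ge0.\tag{2.1}$$

ASSUMPTION 1. The optimal value is 1, and $Ax=e$ for every optimal plan. Moreover, either (a) the optimal plan is unique, or (b) each column of $A$ has just one positive entry.

Case (a) is the heavy traffic assumption of [9]. Fix an optimal plan $x^*$ of maximal support, called the nominal plan. The activities in its support are *basic* and are numbered $1,\dots,b$. Let $H$ and $B$ consist of the basic columns of $R$ and $A$. We identify $b$-vectors with $n$-vectors whose nonbasic entries vanish.

ASSUMPTION 2. Every class is the input of some basic activity.

Choosing one such activity for each class gives a square submatrix of $H$, which is invertible because the network is open. Hence $H$ has rank $m$, as in Assumption 3 of [9]. Both assumptions hold throughout.

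The workload dimension $d$ is the dimension of the span of the optimal vectors $\mu$ in (2.1). Put

$$s=\operatorname{rank}B,\qquad h=s-d,\qquad \kappa=\frac{s+d}{2}.\tag{2.2}$$

In case (b) we have $s=r$. By strict complementarity, (2.1) has an optimal solution $(\mu^0,\pi^0)$ with $\pi^0>0$ and $(\mu^0R)_j<(\pi^0A)_j$ for all $j>b$. The following dimension count is essentially that of Bramson and Williams [6].

PROPOSITION 1. *There is a $b\times h$ matrix $F$ such that $HF=0$, $BF$ has rank $h$, and a row vector $y$ satisfies $yBF=0$ if and only if $yB$ lies in the row space of $H$.*

PROOF. Every optimal pair satisfies $\mu H=\pi B$. Conversely, suppose $\mu H=yB$. For small $\beta$, a positive multiple of $(\mu^0,\pi^0)+\beta(\mu,y)$ is feasible in (2.1) and complementary to $x^*$, hence optimal. So $\mu$ lies in the span of the optimal vectors. Since $H$ has rank $m$, the row spaces of $H$ and $B$ meet in dimension $d$.

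The vectors $y$ with $yB$ in the row space of $H$ therefore form a space of dimension $d+r-s$. This space is the annihilator of $B(\ker H)$, which consequently has dimension $h$. Choose the columns of $F$ in $\ker H$ so that those of $BF$ are a basis of $B(\ker H)$. □

Now let class $i$ jobs arrive in a Poisson stream of rate $\rho\lambda_i$, where $0<\rho<1$. Arrival streams, service requirements and routing draws are independent. Let $q_j$ count the jobs at activity $j$. A *policy* has two parts.

- A job entering class $i$, from outside or after a service, is assigned at once to an activity $j$ with $i(j)=i$. The assignment has probability $\sigma_j(q)$, where $q$ counts the other jobs. The job remains there until that service is complete.
- Activity $j$ runs at rate $\alpha_j(q)$, shared equally by its $q_j$ jobs. We require $A\alpha(q)\le e$, and $\alpha_j(q)>0$ if and only if $q_j>0$.

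The policy is *insensitive at load $\rho$* if one probability distribution $\nu_\rho$ on $\mathbb Z_+^n$ is stationary for the job counts under every choice of unit-mean service distributions. We write $Q$ for a vector with law $\nu_\rho$.

Call $(\Phi,x)$ an *admissible pair* if $\Phi:\mathbb Z^n_+\to[0,\infty)$ has $\Phi(0)=1$, each $x(q)$ is a plan, and

$$\sum_jA_{kj}\,x_j(q-e_j)\,\Phi(q-e_j)\le\Phi(q)\qquad\text{for all }q\text{ and }k.\tag{2.3}$$

Here and below, terms whose argument has a negative entry are zero. Define

$$\Phi_t=\sum_{|q|=t}\Phi(q),\qquad G(\rho)=\sum_{t\ge0}\rho^t\Phi_t .$$

PROPOSITION 2. *If a policy is insensitive at load $\rho$, then*

$$\nu_\rho(q)=\rho^{|q|}\Phi(q)/G(\rho)\tag{2.4}$$

*for an admissible pair determined by the policy alone. Conversely, suppose that an admissible pair has $\Phi>0$ exactly on $\mathbb Z^b_+$, and that each $x(q)$ has support $\{1,\dots,b\}$. Then there is a policy that is insensitive, with law (2.4), at every load for which $G(\rho)<\infty$.*

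PROOF. Since the network is open, the traffic equations

$$x_j=\sigma_j(q)\Big(\lambda_{i(j)}+\sum_{l}x_{l}P_{l,i(j)}\Big)\tag{2.5}$$

have a unique solution $x(q)$, which is a plan. Every plan arises in this way, by taking $\sigma_j$ proportional to $x_j$ among activities with a common input.

For processor-sharing networks with bounded arrival rates, Theorem 2 of [17] says that a distribution $\nu_\rho$ is stationary for all unit-mean service distributions if and only if it satisfies partial balance. Here partial balance means that, for each $q$, the numbers $\nu_\rho(q+e_j)\alpha_j(q+e_j)$ solve (2.5) with $\lambda$ replaced by $\rho\nu_\rho(q)\lambda$. (The remaining equation, for external arrivals, is the sum of these.) Equivalently,

$$\nu_\rho(q+e_j)\,\alpha_j(q+e_j)=\rho\,\nu_\rho(q)\,x_j(q).$$

This forces $\nu_\rho(0)>0$, and it is equivalent to (2.4) with $\Phi(0)=1$ and

$$\Phi(q+e_j)\,\alpha_j(q+e_j)=\Phi(q)\,x_j(q).\tag{2.6}$$

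Equation (2.6) determines $\Phi$ without reference to $\rho$, and $A\alpha\le e$ gives (2.3).

For the converse, define $\alpha$ by (2.6) on $\mathbb Z_+^b$, and in any permitted way elsewhere. Both sides of (2.6) vanish when $q+e_j\notin\mathbb Z_+^b$. □

For a dual optimal pair and any plan $x$, we have $\pi Ax\ge\mu\lambda=1$. Multiplying (2.3) by $\pi_k$ and summing therefore gives

$$1=\Phi_0\le\Phi_1\le\Phi_2\le\cdots.\tag{2.7}$$

**3. The heavy traffic constants.** For each server $k$, let $p^k$ be the probability vector with entries $p^k_j=B_{kj}x_j^*$. Define

$$\mathcal U^*=\Big\{\sum_k\pi_kp^k:\ \pi\ge0,\ \pi e=1,\ \pi B=\mu H\text{ for some }\mu\Big\}.$$

This polytope is a linear image of the dual optimal face for the network of basic activities. Let $U^*$ be uniform on $\mathcal U^*$, and let $\Gamma_a$ be an independent gamma variable with shape $a$ and scale one. Constants $c,C>0$ depend only on the network and may change from line to line. Our main result is the following.

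PROPOSITION 3. *Under Assumptions 1 and 2, with $\kappa=(s+d)/2$:*

(i) *Every policy that is insensitive at load $\rho$ satisfies $\mathbb P(Q=0)\le C(1-\rho)^\kappa$.*

(ii) *Every policy that is insensitive at all loads $\rho<1$ satisfies $\limsup_{\rho\uparrow1}(1-\rho)\mathbb E|Q|\ge\kappa$.*

(iii) *There is a policy, insensitive at all loads $\rho<1$, for which $(1-\rho)\mathbb E|Q|\to\kappa$ and $(1-\rho)Q\Rightarrow\Gamma_\kappa U^*$ as $\rho\uparrow1$.*

A *tuned family* assigns to each $\rho$ near 1 a policy that is insensitive at that load.

PROPOSITION 4. *Under Assumptions 1 and 2:*

(i) *There is a tuned family for which $(1-\rho)\mathbb E|Q|\to d$ and $(1-\rho)Q\Rightarrow\Gamma_dU^*$.*

(ii) *Every tuned family satisfies $\limsup_{\rho\uparrow1}\mathbb P\{(1-\rho)|Q|\le y\}\le Cy^d$ for $0<y\le1$. In particular, $(1-\rho)|Q|$ cannot converge in law to $\Gamma_a$ with $a<d$.*

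By (2.4) and (2.7), one always has $\mathbb E|Q|\ge\rho/(1-\rho)$. So the mean in Proposition 4(i) is also optimal when $d=1$.

**4. Construction of the policies.** We start from a static policy and multiply its weights by a factor that penalizes imbalance between routes.

Let $\mathcal U$ be the convex hull of $p^1,\dots,p^r$, and let $\mathcal C$ be the $s$-dimensional cone over it. Normalize Lebesgue measure on $\mathcal C$ so that $\int_{\mathcal C}e^{-|u|}du=1$. For $q\in\mathbb Z^b_+$, put

$$\Psi(q)=\int_{\mathcal C}\omega(q,u)\,du,\qquad \omega(q,u)=\prod_{j\le b}\frac{e^{-u_j}u_j^{q_j}}{q_j!}.$$

When $s=r$, this is the store-and-forward weight (see [5]), written as an Euler integral in the manner of [16].

For $\beta\ge0$ we have $\mathcal C+\beta p^k\subset\mathcal C$, so $\int_{\mathcal C}\omega(q,u+\beta p^k)\,du\le\Psi(q)$. Differentiate at $\beta=0$, using $\partial\omega(q,u)/\partial u_j=\omega(q-e_j,u)-\omega(q,u)$. The result is

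$$\sum_jp_j^k\,\Psi(q-e_j)\le\Psi(q).\tag{4.1}$$

Let $U$ be uniform on $\mathcal U$, and given $U$ let $N_t$ be multinomial with parameters $t$ and $U$. Integrating out the radial variable gives

$$\Psi(q)=\binom{t+s-1}{t}\,\mathbb P(N_t=q),\qquad |q|=t.\tag{4.2}$$

Next let $S=F^{\mathsf T}\operatorname{diag}(x_1^*,\dots,x_b^*)^{-1}$, with $F$ scaled so that the columns $S^j$ have Euclidean norm at most $1/2$. By Little's law, $q_j/x_j^*$ estimates the delay at activity $j$, so $Sq$ lists differences of estimated delay between alternative routings.

On $\mathbb R^h$ let $\psi(z)=\sqrt{1+\|z\|^2}-1$. Its gradient and Hessian have norm at most one. Given a nondecreasing sequence $L_t\ge1$, put $\gamma_t=\exp(\sum_{u<t}L_u^{-2})$. For $q\in\mathbb Z_+^b$ with $|q|=t$, define

$$\Phi(q)=\Psi(q)\,g(q),\qquad g(q)=\gamma_t\,e^{-\psi(Sq/L_t)},\tag{4.3}$$

$$x(q)=x^*-L_t^{-1}F\,\nabla\psi(Sq/L_t).\tag{4.4}$$

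Off $\mathbb Z_+^b$, set $\Phi=0$ and $x=x^*$. If $h=0$, the terms involving $\psi$ are zero.

PROPOSITION 5. *The pair (4.3)–(4.4) is admissible and meets the conditions of the converse in Proposition 2.*

PROOF. For basic $j$ we have

$$x_j(q)/x^*_j=1-S^j\cdot\nabla\psi(Sq/L_t)/L_t\in[1/2,3/2].$$

Since $HF=0$, the vector $x(q)$ is a plan with the required support. Also $\Phi(0)=1$ and $\Phi>0$ on $\mathbb Z_+^b$.

Because $L_{t+1}\ge L_t$, Taylor's formula gives

$$\psi\Big(\frac{Sq+S^j}{L_{t+1}}\Big)\le\psi\Big(\frac{Sq+S^j}{L_{t}}\Big)\le\psi\Big(\frac{Sq}{L_t}\Big)+\frac{S^j\cdot\nabla\psi(Sq/L_t)}{L_t}+\frac1{L_t^2}.$$

The factor $\gamma_{t+1}/\gamma_t$ absorbs the last term. From $e^{-z}\ge1-z$ we obtain $x_j(q)g(q)\le x_j^*g(q+e_j)$. For $q\in\mathbb Z_+^b$, the left side of (2.3) is therefore at most $g(q)\sum_jp^k_j\Psi(q-e_j)$, and (4.1) applies. For other $q$ it is zero. □

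PROOF OF PROPOSITIONS 3(iii) AND 4(i). For a continuous function $\varphi$ on the unit simplex and $t,L\ge1$, put

$$I(t,L,\varphi)=\mathbb E\big[\varphi(N_t/t)\,e^{-\psi(SN_t/L)}\big].$$

We claim that

$$I(t,L,1)\le C(L/t)^he^{Ct/L^2},\tag{4.5}$$

and that for a constant $c_0>0$,

$$(t/L)^hI(t,L,\varphi)\to c_0\,\mathbb E\varphi(U^*)\qquad\text{if }L/t\to0\text{ and }L^2/t\to\infty.\tag{4.6}$$

Observe that $S\sum_ky_kp^k=(yBF)^{\mathsf T}$. By Proposition 1, $S$ maps the span of $\mathcal U$ onto $\mathbb R^h$, and $\mathcal U\cap\ker S=\mathcal U^*$. This section contains the relative interior point $\sum_k\pi^0_kp^k$ of $\mathcal U$. Hence $S$ also maps the affine hull of $\mathcal U$ onto $\mathbb R^h$.

By Fubini's theorem, the measure $\mathbb E[\varphi(U);SU\in\cdot\,]$ has a bounded density $f_\varphi$, obtained by integrating over parallel sections. Because the section at 0 meets the relative interior, $f_\varphi$ is continuous at 0, and $f_\varphi(0)=f_1(0)\mathbb E\varphi(U^*)$ with $f_1(0)>0$. Thus

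$$\mathbb E\big[\varphi(U)e^{-\psi(tSU/L)}\big]=(L/t)^h\int f_\varphi(Lz/t)\,e^{-\psi(z)}dz.\tag{4.7}$$

Let $\Delta=\psi(tSU/L)-\psi(SN_t/L)$, so that $|\Delta|\le\|S(N_t-tU)\|/L$. Then $\mathbb E[\Delta^2\mid U]\le t/L^2$, and Hoeffding's inequality gives $\mathbb E[e^{2|\Delta|}\mid U]\le Ce^{Ct/L^2}$. With (4.7), this proves (4.5). In the regime of (4.6), the same bounds show that $\mathbb E[\varphi(N_t/t)e^{\Delta}\mid U]-\varphi(U)\to0$ uniformly in $U$. Dominated convergence in (4.7) then proves (4.6).

By (4.2) and (4.3),

$$\sum_{|q|=t}\varphi(q/t)\Phi(q)=\binom{t+s-1}{t}\gamma_t\,I(t,L_t,\varphi).\tag{4.8}$$

For Proposition 3(iii), take $L_t=\sqrt{t+1}\,\log(t+3)$. Then $\gamma_t$ has a finite limit, and (4.6) gives $\Phi_t\sim c\,t^{\kappa-1}(\log t)^h$. Hence $G(\rho)<\infty$ for all $\rho<1$. With $\varepsilon=1-\rho$, Karamata's Abelian theorem gives

$$\sum_tt^l\rho^t\Phi_t\sim c\,\Gamma(\kappa+l)\,\varepsilon^{-\kappa-l}\log^h(1/\varepsilon),\qquad l=0,1,\dots.$$

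So all moments of $\varepsilon|Q|$ converge to those of $\Gamma_\kappa$. By (4.6) and (4.8), the law of $Q/t$ given $|Q|=t$ converges to that of $U^*$. The joint limit follows.

For Proposition 4(i), take $L_t=L=\varepsilon^{-2/3}$ for all $t$. For small $\varepsilon$ and $t\ge1$, (4.5) gives

$$\rho^t\Phi_t\le CL^ht^{d-1}e^{-\varepsilon t/2},$$

so $G(\rho)<\infty$. If $\varepsilon t\to y>0$, then (4.6) applies. In that case $\rho^tL^{-h}\varepsilon^{d-1}$ times (4.8) converges to $c\,y^{d-1}e^{-y}\mathbb E\varphi(U^*)$. The term $t=0$ is negligible, and dominated convergence gives both the limit law and the limit of the means. □

**5. A lower bound from the time to emptiness.** Inequality (2.7) uses only a weighted sum of the capacity constraints. To obtain the exponent $\kappa$ we must use the constraints separately.

Given $q$ with $|q|=t$, list its jobs, and let $j_1,\dots,j_t$ be their activities. If they have service requirements $u\in\mathbb R^t_+$, the work facing the servers is

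$$W(u)=\sum_{l=1}^tu_lA^{j_l}.$$

The least time in which this work can be done is $\tau(u)=\max_kW_k(u)$. This is the minimum time to emptiness of [9], applied only to the services in progress. Define

$$V(q)=\int_{\mathbb R_+^t}e^{-\tau(u)}du,\qquad V(0)=1.$$

The integral is finite because $A$ has no zero column. Given an admissible pair, define $\Lambda(0)=1$ and

$$\Lambda(q)=\sum_j\Lambda(q-e_j)\,x_j(q-e_j),\qquad q\ne0.$$

PROPOSITION 6. *Every admissible pair satisfies $\Lambda(q)\le V(q)\Phi(q)$ for all $q$.*

PROOF. For $q\neq0$, let $k(u)$ be the first index attaining the maximum in $\tau(u)$. Let $V_k(q)$ be the part of the integral where $k(u)=k$. At almost every $u$, the piecewise linear function $\tau$ is differentiable, with $\partial\tau/\partial u_l=A_{k(u),j_l}$. If $q_j\ge1$, choose $l$ with $j_l=j$ and integrate first in $u_l$. This gives

$$\sum_kA_{kj}V_k(q)=\int\frac{\partial\tau}{\partial u_l}\,e^{-\tau(u)}du=V(q-e_j).$$

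By induction on $|q|$ and (2.3),

$$\Lambda(q)\le\sum_kV_k(q)\sum_jA_{kj}x_j(q-e_j)\Phi(q-e_j)\le V(q)\Phi(q).\qquad\square$$

Two parallel unit-rate servers with $\lambda=2$ show how this is used. There $V(q)=\binom{t}{q_1}$ and $\sum_{|q|=t}\Lambda(q)=2^t$. A binomial coefficient is at most $C2^t/\sqrt t$, so $\Phi_t\ge c\sqrt t$, which corresponds to $\kappa=3/2$. In general we need a substitute for this binomial estimate, and we must also average over the dual optimal face.

Choose optimal pairs $(\mu^l,\pi^l)$, $1\le l\le d$, with the $\mu^l$ linearly independent. Let $\Theta$ be the unit simplex in $\mathbb R^d$, with uniform probability measure $d\theta$. For $\theta\in\Theta$, define

$$\pi=\pi(\theta)=\tfrac12\pi^0+\tfrac12\sum_l\theta_l\pi^l,\qquad a=a(\theta)=\pi A.$$

The entries of $\pi$ and $a$ are bounded above and away from zero, and $ax\ge1$ for every plan $x$. Since $\pi^lB=\mu^lH$ and $H$ has rank $m$,

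$$|(\pi(\theta)-\pi(\theta'))B|\ge c\,|\theta-\theta'|.\tag{5.1}$$

For $|q|=t\ge1$, put

$$K_\theta(q)=V(q)\prod_ja_j^{q_j},\qquad \xi_\theta(q)=\Big(\frac{q_j}{ta_j}\Big)_{j\le n},\qquad D_\theta(q)=A\xi_\theta(q)-e .$$

Call $q$ *regular* if the columns $A^j$ with $q_j\ge\eta t$ span a space containing every column of $B$. We fix $\eta>0$ so small that, for all $\theta$ and $q$,

$$|D_\theta(q)|\le\eta\ \text{ and }\ |R\xi_\theta(q)-\lambda|\le\eta\quad\Longrightarrow\quad q\text{ is regular}.\tag{5.2}$$

This is possible by Assumption 1. In case (a), compactness and uniqueness force $\xi_\theta(q)$ to be near $x^*$. In case (b), each server must have an activity for which the corresponding entry of $\xi_\theta(q)$ is bounded away from zero, and those columns span $\mathbb R^r$.

PROPOSITION 7. *For $|q|=t\ge1$ and $\theta\in\Theta$,*

$$K_\theta(q)\le\exp(-ct|D_\theta(q)|^2).\tag{5.3}$$

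*If $q$ is regular, then*

$$\int_\Theta K_\theta(q)\,d\theta\le Ct^{1-\kappa}.\tag{5.4}$$

PROOF. Let the $u_l$ be independent exponential variables with rates $a_{j_l}$. Their joint density is $e^{-\pi W(u)}\prod_ja_j^{q_j}$. Write $\operatorname{osc}w=\max_kw_k-\min_kw_k$ and $\delta=\min_k\pi_k^0/4$. Then

$$K_\theta(q)=\mathbb E\,e^{-(\tau-\pi W)}\le\mathbb E\,e^{-2\delta\operatorname{osc}W}.$$

Let $D=D_\theta(q)$, and let $k$ and $k'$ index its largest and smallest entries. We have $\mathbb EW=t(e+D)$ and $\pi D=0$, so $D_k-D_{k'}\ge|D|/r$. Also $D$ is bounded.

Put $\beta=c_1(D_k-D_{k'})$. Take $c_1$ small enough that $\beta\le\delta$ and $\beta|A_{kj}-A_{k'j}|\le a_j/2$ for all $j$. After reducing $c_1$ again if necessary,

$$\mathbb Ee^{-\beta(W_k-W_{k'})}=\prod_j\Big(1+\beta\frac{A_{kj}-A_{k'j}}{a_j}\Big)^{-q_j}\le e^{-\beta t(D_k-D_{k'})+C\beta^2t}\le e^{-ct|D|^2}.$$

Let $\tilde{\mathbb E}$ denote expectation after tilting by $e^{-\beta(W_k-W_{k'})}$. Under the tilted law the $u_l$ are still independent exponentials with bounded rates, and

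$$K_\theta(q)\le e^{-ct|D|^2}\,\tilde{\mathbb E}\,e^{-\delta\operatorname{osc}W}.\tag{5.5}$$

This proves (5.3).

Suppose that $q$ is regular. Among the activities with $q_j\ge\eta t$, choose $s-1$ whose columns are linearly independent modulo $e$, and let $\bar A$ be the matrix of those columns. The total requirements $v$ at these activities are independent gamma variables with integer shapes at least $\eta t$ and bounded rates. Their joint density is thus at most $Ct^{-(s-1)/2}$.

Conditionally on all other requirements, $W=w+\bar Av$ for a fixed $w$. The function $v\mapsto\operatorname{osc}(\bar Av)$ is a norm. If $v^0$ minimizes $\operatorname{osc}(w+\bar Av)$, then

$$\operatorname{osc}(\bar A(v-v^0))\le2\operatorname{osc}(w+\bar Av).$$

Hence $\int e^{-\delta\operatorname{osc}(w+\bar Av)}dv\le C$ uniformly in $w$, and (5.5) gives

$$K_\theta(q)\le Ct^{-(s-1)/2}\exp(-ct|D_\theta(q)|^2).\tag{5.6}$$

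It remains to vary $\theta$. With primes marking quantities at $\theta'$,

$$(\pi-\pi')\big(D_{\theta'}(q)-D_\theta(q)\big)=\sum_j\frac{q_j}{t}\,\frac{(a_j-a_j')^2}{a_ja_j'}\ge c\,|(\pi-\pi')B|^2\ge c\,|\theta-\theta'|^2.$$

The first inequality uses regularity and the second uses (5.1). Since $|\pi-\pi'|\le C|\theta-\theta'|$, it follows that $|D_\theta(q)-D_{\theta'}(q)|\ge c|\theta-\theta'|$.

If $\theta^0$ minimizes $|D_\theta(q)|$ over $\Theta$, the triangle inequality now gives $|D_\theta(q)|\ge c|\theta-\theta^0|$. Integrating (5.6) over $\Theta$ therefore contributes a further factor $Ct^{-(d-1)/2}$. This proves (5.4). □

PROPOSITION 8. *Every admissible pair satisfies $\Phi_t\ge c\,t^{\kappa-1}$ for all $t\ge1$, with $c$ independent of the pair.*

PROOF. By (2.7), it suffices to treat $t$ beyond a threshold depending only on the network. We may also assume $\Phi_t\le t^\kappa$.

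Fix $\theta$ and put $z(q)=a\,x(q)\ge1$. Let $X$ be the Markov chain, started at 0, that moves from $q$ to $q+e_j$ with probability $a_jx_j(q)/z(q)$. Let $Z=\prod_{u<t}z(X_u)\ge1$. Summing over paths and applying Proposition 6,

$$\mathbb E_\theta[Z;X_t=q]=\Lambda(q)\prod_ja_j^{q_j}\le K_\theta(q)\Phi(q).\tag{5.7}$$

By (5.3), $\mathbb E_\theta[Z\exp(ct|D_\theta(X_t)|^2)]\le\Phi_t\le t^\kappa$. So with probability at least $3/4$,

$$\log Z+ct|D_\theta(X_t)|^2\le\log(4t^\kappa).\tag{5.8}$$

Furthermore, $t\,\xi_\theta(X_t)-\sum_{u<t}x(X_u)/z(X_u)$ is a sum of $t$ bounded martingale differences. With probability at least $3/4$, its norm is at most $C\sqrt t$. Since $Rx(X_u)=\lambda$ and $0\le1-1/z\le\log z$, on that event

$$|R\xi_\theta(X_t)-\lambda|\le Ct^{-1/2}+|\lambda|\,t^{-1}\log Z.\tag{5.9}$$

For large $t$, (5.2), (5.8) and (5.9) show that $X_t$ is regular with probability at least $1/2$, for every $\theta$. Sum (5.7) over regular $q$, use $Z\ge1$, and integrate over $\Theta$. By (5.4),

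$$\frac12\le\sum_{|q|=t,\ q\text{ regular}}\Phi(q)\int_\Theta K_\theta(q)\,d\theta\le Ct^{1-\kappa}\,\Phi_t.\qquad\square$$

PROOF OF PROPOSITION 3(i) AND (ii). Proposition 8 gives $G(\rho)\ge c(1-\rho)^{-\kappa}$. This is (i), because $\mathbb P(Q=0)=1/G(\rho)$.

For a policy insensitive at all loads, $\Phi$ does not depend on $\rho$, so

$$\frac{d}{d\rho}\log G(\rho)=\frac{\mathbb E|Q|}{\rho}.\tag{5.10}$$

If the limit superior in (ii) were less than $\kappa$, integration would give $G(\rho)=O((1-\rho)^{-\kappa'})$ for some $\kappa'<\kappa$. This contradicts (i). □

**6. Tuned policies and additional properties.** A tuned family escapes (5.10), because its weights change with the load. It remains subject to one constraint for each dual optimal solution.

PROOF OF PROPOSITION 4(ii). In case (a) of Assumption 1, let $T$ be the identity. Otherwise let $Tq$ be the vector of job counts at the servers. For an optimal plan $\xi$ and a dual optimal $\pi$, with $a=\pi A$, set

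$$v(\pi)=\sum_ja_j\xi_j\,Te_j.$$

This probability vector does not depend on $\xi$: in the first case $\xi=x^*$, and in the second $v(\pi)=\pi^{\mathsf T}$. The vectors $v(\pi)$ span a space of dimension $d$.

Put $\varepsilon=1-\rho$ and $Y=\varepsilon TQ$. For a smooth, compactly supported $\varphi\ge0$, (2.3) and (2.4) give

$$\rho\sum_jA_{kj}\,\mathbb E[x_j(Q)\varphi(Y+\varepsilon Te_j)]\le\mathbb E\varphi(Y).\tag{6.1}$$

Take a sequence of loads realizing the limit superior. Since plans are bounded, we may pass to a subsequence along which the law of $Y$ converges vaguely to a subprobability measure $\nu$, and $\mathbb E[x_j(Q);Y\in\cdot\,]$ converges vaguely to $\xi_j(\cdot)\nu$ for bounded densities $\xi_j$. Then $R\xi=\lambda$, and (6.1) gives $A\xi\le e$, both $\nu$-almost everywhere. Thus $\xi$ is almost everywhere an optimal plan.

Multiply (6.1) by $\pi_k$, sum over $k$, and expand $\varphi$. Using $a\,x(Q)\ge1$, we find

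$$\rho\varepsilon\sum_ja_j\,\mathbb E[x_j(Q)\,Te_j\cdot\nabla\varphi(Y)]\le\varepsilon\,\mathbb E\varphi(Y)+O(\varepsilon^2).$$

In the limit, $\int v(\pi)\cdot\nabla\varphi\,d\nu\le\int\varphi\,d\nu$. Applying this to translates of $\varphi$ shows that $e^{\beta}\int\varphi(w-\beta v(\pi))\,\nu(dw)$ is nondecreasing in $\beta$. Hence, for $\mathcal B=\{w\ge0:|w|\le y\}$,

$$\nu(\mathcal B)\le e^{\beta}\,\nu(\mathcal B+\beta v(\pi)),\qquad\beta\ge0.$$

The vectors $\beta v(\pi)$ with $0\le\beta\le1$ form a $d$-dimensional convex set. It contains at least $cy^{-d}$ points at mutual distance greater than $2y$, and the corresponding translates of $\mathcal B$ are disjoint. So $\nu(\mathcal B)\le Cy^d$. Since $\mathcal B$ is compact, $\limsup\mathbb P(Y\in\mathcal B)\le\nu(\mathcal B)$. □

As in [9], we have so far listed only critical servers. The next result justifies omitting the others, provided that every activity uses some critical server.

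PROPOSITION 9. *Adjoin to $A$ finitely many nonnegative rows $w$ with $wx^*<1$. Propositions 3 and 4 hold for the enlarged network, with $s$, $d$ and $U^*$ computed from the original one.*

PROOF. A policy for the enlarged network is a policy for the original one, so the lower bounds persist.

For the constructions, choose $\delta\in(0,1/2]$ with $(1+\delta)wx^*<1$ for each new row. Scale $F$ so that $\|S^j\|\le\delta$, which gives $x(q)\le(1+\delta)x^*$. For a new row $w$, put $\bar p_j=(1+\delta)w_jx_j^*$ and

$$\chi_w(q)=|q|!\prod_j\bar p_j^{\,q_j}/q_j!.$$

Then $\sum_j\bar p_j\chi_w(q-e_j)\le\chi_w(q)$.

Let $\chi$ be the convolution of all the $\chi_w$. Define $\Phi'=\chi*\Phi$, and let $x'=(\chi*(\Phi x))/\Phi'$ on $\mathbb Z_+^b$ and $x'=x^*$ elsewhere. Each $x'(q)$ is an average of plans and is at most $(1+\delta)x^*$. Convolution preserves (2.3) for the old rows. It also gives $\sum_j\bar p_j\Phi'(q-e_j)\le\Phi'(q)$, which implies (2.3) for $w$.

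The new stationary vector is distributed as the old one plus an independent vector with law proportional to $\rho^{|q|}\chi(q)$. Since $|\bar p|<1$ for each new row, the added vector has bounded mean, and the limits are unchanged. □

Proposition 3(i) also limits the range of loads over which one policy can be nearly fully pooled. Let $0<\delta<h/2$ and $\varepsilon_2<\varepsilon_1$, and consider a policy insensitive at all loads up to $1-\varepsilon_2$. Suppose that $\mathbb E|Q|\le s\rho/(1-\rho)$ for $\rho\le1-\varepsilon_1$, and that $\mathbb E|Q|\le(d+\delta)\rho/(1-\rho)$ for $1-\varepsilon_1\le\rho\le1-\varepsilon_2$. Integrating (5.10) gives

$$\varepsilon_2^{\,h/2-\delta}\ge c\,\varepsilon_1^{\,h-\delta}.$$

For small $\delta$, such a range cannot extend much beyond $\varepsilon_2=\varepsilon_1^2$.

**7. Parallel servers and the example of Laws.** Suppose that one arrival stream can be sent to any of $r$ parallel servers, of arbitrary speeds. Then $d=1$. The heavy traffic constant is $r$ for routing in proportion to speed, $(r+1)/2$ for the best policy insensitive at all loads, and 1 for the best tuned family.

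The commitment of a job to one activity is essential here. If jobs could move freely among identical servers during service, then sharing the total rate $\min(|q|,r)$ equally would be insensitive at all loads, with constant 1.

Consider finally the $2\times3$ grid of Laws, treated in Section 7 of [9]. Jobs of one stream cross either row, and jobs of the other cross any column. All mean service times are one, and the arrival rates are positive with $\lambda_1/2+\lambda_2/3=1$. Every activity is basic, $r=6$ and $d=3$. The dual optimal vectors $\pi$ are the nonnegative $2\times3$ arrays with row sums $1/2$ and column sums $1/3$. They form a hexagon, whose six vertices are listed in [9].

| Control | Limit of $(1-\rho)\mathbb E\lvert Q\rvert$ |
|---|---|
| Static routing with processor sharing | $6$ |
| Best policy insensitive at all loads | $9/2$ |
| Tuned family of Proposition 4(i) | $3$ |

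Under the policy of Proposition 3(iii), the scaled job counts at the six servers converge in law to $\Gamma_{9/2}\,\pi$, where $\pi$ is an independent uniform point of the hexagon. Under the tuned family the limit is $\Gamma_3\,\pi$. A canonical basis matrix for this network requires an arbitrary choice of three vertices, but the limit laws depend only on the hexagon.
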